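# Real and complex capacities for linear subspaces in the zero sets of odd forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many variables force $r$ real forms of odd degree $d$ to vanish on a common subspace of even dimension $K$. The answer is $K+\frac rK\binom{d+K-1}{d}$ up to an absolute constant factor, uniformly in all three parameters. Up to rounding, this expression is the threshold over the complex numbers. For fixed $K$, the ratio of the real and complex thresholds tends to one as $d+r\to\infty$. The bound of Dol'nikov and Karasev is larger by a factor of order $K$. We also obtain a square-root lower bound for the number of real subspaces, under an incidence condition of negligible codimension. The proofs express the obstruction exactly through Schur coefficients, replace a hard shell by independent variables, and take extrema only at the last step.

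**AMS MSC Classifications (2020):** 14P25, 14N15, 46B07, 05E05, 60E10

## 1 Introduction

A real form of odd degree in enough variables vanishes on a linear subspace of any prescribed dimension. This is the real version of a theorem of Birch (1957). It is also the odd case of the polynomial Dvoretzky theorem proposed by Gromov and Milman (Milman, 1988). The quantitative problem is to find how many variables are needed.

Over $\mathbb C$, a count of parameters gives the answer. Vanishing on a $K$-dimensional subspace imposes
$$R=r\binom{d+K-1}{d}$$
conditions for $r$ forms of degree $d\ge3$. Solutions exist for every system exactly when $K(n-K)\ge R$, where $n$ is the number of variables. Over $\mathbb R$, Dol'nikov and Karasev (2011) showed that $n\ge K+R$ suffices. Each complex variable thus absorbs $K$ conditions, while their bound credits each real variable with one. We show that for even $K$ a real variable absorbs a constant multiple of $K$ conditions, and asymptotically all $K$.

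**Our contributions.** We prove:

i. that the real and complex thresholds agree up to an absolute constant, for all odd $d$, all $r$ and all even $K$;

ii. that their ratio tends to one when $K$ is even and fixed;

iii. that in this range a suitable enumerative problem has at least $d^{(1/2-o(1))R}$ real solutions as $d\to\infty$, out of at most $d^R$ complex ones;

iv. an asymptotic formula for the number of complex subspaces in every dimension.

**Additional discussion.** Our framing comes from the comparison of real-constrained and complex storage capacities in Gracyk (2026). That work reduces its quantities to Schur coefficients at finite size, trades the complex sphere for the complex Gaussian, and postpones the extremal analysis. Our proofs have a similar outline but use none of its results. There the reduction comes from the Harish-Chandra–Itzykson–Zuber formula, and here it comes from a Chern class.

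The Gaussian substitution does the most work. It turns our limiting extremal problem into an inequality of Szegő type, whose only extremizers are regular polygons. Its discrete version gives the small-ball estimate behind the absolute constant.

**Related work.** Aron and Hájek (2006) gave explicit bounds, which Dol'nikov and Karasev improved. Parity arguments for real subspaces appear in Debarre and Manivel (2000). Counting the degree of the top Stiefel–Whitney class in one variable gives a bound that still exceeds the complex threshold by a factor of order $\min(d,K)$. We know of no better general bound.

The closest work is that of Finashin and Kharlamov. Signed counts of real lines ($K=2$) are due to them (2013) and to Okonek and Teleman (2014). For $K=4$ and $r=1$, Finashin and Kharlamov (2015) showed that the Euler number is nonzero, with logarithm asymptotic to $\frac1{12}d^3\log d$. They bounded the logarithm of the complex count by roughly twice this, and conjectured that bound to be sharp. For $K=4$ the relevant integrand has constant sign. For $K\ge6$ it oscillates, which is the difficulty we address.

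For lines, the complex asymptotics are due to Zagier (Grünberg and Moree, 2008). A square-root law for lines on random hypersurfaces is due to Basu et al. (2019).

## 2 Notations and conventions

Except in Theorem 3, $d\ge3$ is odd. Unless stated otherwise $K=2k$, and $c,C$ are positive absolute constants. Put
$$\mathcal A=\{\alpha\in\mathbb Z_{\ge0}^K:|\alpha|=d\},\qquad B=|\mathcal A|,\qquad R=rB,\qquad D=R/2 .$$
The *weight* of $\alpha$ is $a\in\mathbb Z^k$, where $a_j=\alpha_{2j-1}-\alpha_{2j}$. Expectations involving $a$ refer to uniform $\alpha\in\mathcal A$. The law of $a$ is invariant under signed permutations. Since $\sum_j a_j$ is odd, $a\ne0$. We write $\langle a,x\rangle=\sum_j a_jx_j$.

For $\rho\in\mathbb R^k$ and a nonzero polynomial $G$, set
$$\mathbb T_\rho=\{x\in\mathbb C^k:|x_j|=e^{\rho_j}\},\qquad U_G(\rho)=\max_{\mathbb T_\rho}\log|G| .$$
The function $U_G$ is convex and nondecreasing in each coordinate. We fix $\eta=1/20$.

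## 3 Background

For $\mathbb F=\mathbb R,\mathbb C$, let $n_{\mathbb F}=n_{\mathbb F}(d,r,K)$ be the least $n$ such that any $r$ forms of degree $d$ on $\mathbb F^n$ vanish on a common $K$-dimensional subspace. If $K(n-K)<R$, the pairs consisting of a system and such a subspace form a set of smaller dimension than the space of systems. Over $\mathbb C$ this is the only obstruction (Debarre and Manivel, 1998). Therefore
$$n_{\mathbb R}\ge n_{\mathbb C}=K+\lceil R/K\rceil. \tag{3.1}$$
We regard $R/n_{\mathbb F}$, the number of conditions absorbed per variable, as a capacity.

Exchanging $\alpha_{2j-1}$ and $\alpha_{2j}$ for all $j$ is an involution of $\mathcal A$ without fixed points, and it sends $a$ to $-a$. Let $\mathcal A^+$ contain one element of each orbit, and define
$$f(x)=\prod_{\alpha\in\mathcal A^+}\langle a,x\rangle,\qquad F=f^r,\qquad \Delta(x)=\prod_{i<j}(x_j^2-x_i^2).$$
Then $F$ has degree $D$, and
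$$\log|F(x)|=D\,\mathbb E\log|\langle a,x\rangle|. \tag{3.2}$$

Signed permutations preserve $f$ up to sign. No weight is a multiple of $e_i-e_j$, so $x_i-x_j$ does not divide $f$, and hence $f$ is symmetric. It follows that $F\Delta$ is antisymmetric, and the exponents in each of its monomials are distinct and of equal parity.

Write $F=(x_1\cdots x_k)^\epsilon\,\Phi(x_1^2,\dots,x_k^2)$ with $\epsilon\in\{0,1\}$. Up to sign, the coefficients of $F\Delta$ are the Schur coefficients $\int_{U(k)}\Phi\,\overline{s_\lambda}$, by the Weyl integration formula. Our task is to find a nonzero one whose partition is nearly rectangular.

## 4 Main result

**Theorem 1.** *Let $d\ge3$ be odd, $r\ge1$, and $K$ even.*

*(a) There is an absolute constant $C$ such that $n_{\mathbb C}\le n_{\mathbb R}\le C\,n_{\mathbb C}$.*

*(b) For fixed $K$, we have $n_{\mathbb R}/n_{\mathbb C}\to1$ as $d+r\to\infty$.*

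*(c) For fixed $d$ and $K$, the difference $n_{\mathbb R}-n_{\mathbb C}$ is bounded in $r$, and it is zero for infinitely many $r$.*

For odd $K$, applying (a) to $K+1$ gives $n_{\mathbb R}\le C(1+d/K)\,n_{\mathbb C}$. The order of $n_{\mathbb R}$ is therefore also determined for every odd $K\ge d$. Theorem 1 is proved in Appendix A.

### 4.1 Subsidiary results

All the topology is contained in one statement. It is the usual Euler class argument, carried out on a product of quadrics.

**Claim.** *Suppose $x^\beta$ has coefficient $c_\beta\neq0$ in $F\Delta$, with $\beta_1<\dots<\beta_k$, and put $n_j=\beta_j+2$. Then $n_{\mathbb R}\le n_k$. Moreover, the Schubert variety*
$$\Omega=\{E\in \mathrm{Gr}_K(\mathbb R^{n_k}):\dim(E\cap\mathbb R^{n_j})\ge2j\text{ for all }j\} \tag{4.1}$$
*has dimension $R$. A generic real system vanishes on finitely many $E\in\Omega$, and on at least $|c_\beta|$ of them.*

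The following lemmas are proved in Appendix B. The first two give the absolute constant.

**Lemma 1.** *If $U_G(\eta\mathbf 1_I)\le U_G(0)+\eta m|I|$ for all $I\subseteq\{1,\dots,k\}$, then $G$ has a monomial whose exponents are all at most $m+20\log(42k)$.*

**Lemma 2.** *Let $1\le|x_l|\le e^\eta$ for all $l$. Suppose that at least $k/8$ disjoint pairs $\{l,l'\}$ satisfy $|x_l^2-x_{l'}^2|\ge\frac12$. For $i\ne j$, put $b=|a_i|+|a_j|$ and $Z=\sum_{l\ne i,j}a_lx_l$. Then*
$$\mathbb E\big[\min(1,b^4/|Z|^4)\,;\ b>0\big]\le C/k .$$

The other two give the sharp constant. Let $\xi$ be uniform on the unit sphere of $\mathbb C^K$, let $w_j=|\xi_{2j-1}|^2-|\xi_{2j}|^2$, and put
$$u(x)=\mathbb E\log|\langle w,x\rangle|,\qquad V(\rho)=\max_{\mathbb T_\rho}u .$$

**Lemma 3.** *The maximizers of $u$ on $\mathbb T_0$ are exactly the points for which $x_1^2,\dots,x_k^2$ are the vertices of a regular $k$-gon. The maximum is $\omega_K$, given in (4.2). For each $j$,*
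$$V(te_j)\le V(0)+t/k+o(t)\qquad(t\downarrow0).$$

**Lemma 4.** *For fixed $K$ and $\rho$, we have $D^{-1}U_{F\Delta}(\rho)-\log d\to V(\rho)$ as $d\to\infty$, uniformly in $r$.*

Regular polygons are also the extremizers in Nazarov's theorem on planar sections of the cross-polytope (see Chasapis et al., 2022). Our proof of Lemma 3 is one step of the Szegő recursion (Szegő, 1939).

### 4.2 Analysis and closed forms of main result

The extremal value is
$$\omega_K=\int_1^\infty\Big(1-\frac{2^Ky}{(y+1)^K-(y-1)^K}\Big)\frac{dy}{y^2-1}-\sum_{j=1}^{K-1}\frac1j . \tag{4.2}$$
In particular $\omega_2=-1$ and $\omega_4=\frac\pi4-\frac{11}6$.

For $K=2$ we have $f=\pm d!!\,x^{(d+1)/2}$. The Claim then gives $n_{\mathbb R}=n_{\mathbb C}$ and recovers the signed count of lines.

For $K=4$, $d=3$ and $r=1$,
$$f=\pm9x_1^3x_2^3(4x_1^2-x_2^2)(x_1^2-4x_2^2).$$
The coefficient of $x_1^5x_2^7$ in $f\Delta$ is $\pm189$. This is the known signed count of 3-planes on a cubic in $\mathbb{RP}^8$.

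### 4.3 Additional discussion of main result

The coefficient that we find in large degree is also large, so it gives many solutions.

**Theorem 2.** *Fix $K=2k$ and let $d\to\infty$ through odd values, with $r$ arbitrary. There are integers $n_1<\dots<n_k$, each equal to $(1+o(1))R/K$, for which (4.1) has dimension $R$ and the following holds. For a generic real system, the numbers $N_{\mathbb R}$ and $N_{\mathbb C}$ of solutions in $\Omega$ and in its complexification satisfy*
$$\frac R2\big(\log d+\omega_K+o(1)\big)\le\log N_{\mathbb R}\le\log N_{\mathbb C}\le R\log d .$$

Thus $N_{\mathbb R}\ge N_{\mathbb C}^{1/2-o(1)}$, and $\Omega$ has codimension $o(R)$ in its Grassmannian. Over $\mathbb C$ we can dispense with the incidence condition.

**Theorem 3.** *Fix any $K\ge2$. Let $d\to\infty$, with either parity, and suppose $K\mid R$. The number of $K$-dimensional subspaces of $\mathbb C^{K+R/K}$ on which a generic system vanishes is asymptotic to*
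$$\frac{\sqrt K\prod_{j<K}j!}{(2\pi)^{(K-1)/2}}\Big(\frac{K+1}R\Big)^{(K^2-1)/2}d^R .$$

This confirms the growth rate conjectured by Finashin and Kharlamov for the complex count. For $K=2$ it gives Zagier's constant $\sqrt{27/\pi}$. Both theorems are proved in Appendix C.

## 5 Conclusions and limitations

For subspaces of even dimension, restricting to real solutions costs at most a constant factor in capacity. When the dimension is fixed, it costs nothing to leading order.

We have not optimized $C$, and we do not know whether $n_{\mathbb R}=n_{\mathbb C}$ for all even $K$. For odd $K$ much smaller than $d$, the order of $n_{\mathbb R}$ remains undetermined. Theorem 2 needs its incidence condition. It does not show that the Euler number of a single form is nonzero for $K\ge6$.

## Appendix A. Proof of Theorem 1

### A.1 Part I: the absolute constant

*Proof of the Claim.* Let $Q_n=\{[v]\in\mathbb{CP}^{n-1}:v\cdot v=0\}$. A point $[v]$ corresponds to the oriented plane $P\subseteq\mathbb R^n$ spanned by $\operatorname{Re}v$ and $\operatorname{Im}v$. The hyperplane class $x$ satisfies $\int_{Q_n}x^{n-2}=2$. We work on $X=\prod_jQ_{n_j}$.

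For a real form $T$, expand
$$T\Big(\sum_j(z_{2j-1}v_j+z_{2j}\bar v_j)\Big)=\sum_{\alpha\in\mathcal A}T_\alpha(v)z^\alpha .$$
The coefficient $T_\alpha$ is a smooth section of a line bundle with first Chern class $\langle a,x\rangle$. The involution of $\mathcal A$ conjugates it. So $T$ vanishes on $\sum_jP_j$ exactly when $T_\alpha=0$ for all $\alpha\in\mathcal A^+$.

The planes $P_i$ and $P_j$ are orthogonal exactly when $v_j\cdot v_i=v_j\cdot\bar v_i=0$. These two sections have classes $x_j\pm x_i$.

Combine the sections for all $r$ forms and all $i<j$. The resulting bundle has top Chern class $F\Delta$ and Euler number $2^kc_\beta\ne0$. There is therefore a common zero, which proves $n_{\mathbb R}\le n_k$.

Since $n_{j+1}-n_j\ge2$ and $\sum_j\beta_j=D+k(k-1)$, we have $\dim\Omega=\sum_j2(n_j-2j)=R$.

Let $Y\subseteq X$ be the set of orthogonal tuples. It is cut out transversally. Indeed, for $i<j$, tilting $P_j$ towards $P_i\subseteq\mathbb R^{n_j}$ varies the inner products of that pair freely and fixes the others to first order. At each point of $Y$, restriction of forms to $\bigoplus_jP_j$ is surjective. By Sard's theorem, a generic system has only nondegenerate zeros on $X$. There are finitely many of them, and at least $2^k|c_\beta|$.

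The map $Y\to\Omega$, $(P_j)\mapsto\bigoplus_jP_j$, is onto: choose $P_j\subseteq E\cap\mathbb R^{n_j}$ successively. The fibre over $E$ has $2^k$ points if all the inequalities in (4.1) are equalities, and is infinite otherwise. The count follows. $\square$

*Proof of (a).* By Section 4.2 we may assume $k\ge2$. Put $\Lambda=k+D/k$, so that $\Lambda\le n_{\mathbb C}$.

We use the following bound of Rodriguez-Villegas et al. (2004). There is an absolute constant $C_1$ such that, for every $a\ne0$, the mean of $\log|\langle a,x\rangle|$ over $\mathbb T_0$ is at least $\log\|a\|_2-C_1$. Set
$$k'=\lfloor k/2\rfloor,\qquad M=\lceil300(C_1+1)\Lambda\rceil,\qquad H=\Delta\prod_{l\le k'}(x_{2l-1}^2-x_{2l}^2)^M,\qquad G=FH .$$
The degree of $H$ in each variable is at most $C\Lambda$, and $\deg G\le Ck\Lambda$.

Fix $\rho=\eta\mathbf 1_I$ and a maximizer $x$ of $|G|$ on $\mathbb T_\rho$. Put
$$\gamma_l=\operatorname{Re}\frac{x_l\,\partial_lG(x)}{G(x)} .$$
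Varying the moduli of $x$ with its phases fixed gives a smooth function that touches $U_G$ from below at $\rho$. Hence $\gamma$ is a subgradient of $U_G$ at $\rho$. We will prove
$$\max_l\gamma_l\le C\Lambda. \tag{A.1}$$
This gives $U_G(\eta\mathbf 1_I)\le U_G(0)+C\Lambda\eta|I|$. By Lemma 1, $G$ has a monomial with all exponents at most $C\Lambda$. So does its factor $F\Delta$, and the Claim then proves (a).

*Step 1: the maximizer is spread out.* Jensen's inequality over the signs of $a$, applied in (3.2), gives
$$\log|F(x)|\le D(\eta+\mathbb E\log\|a\|_2).$$
The mean of $\log|H|$ over $\mathbb T_0$ is zero, so
$$\log|G(x)|\ge U_G(0)\ge D(\mathbb E\log\|a\|_2-C_1).$$
Every $|x_l^2-x_{l'}^2|$ is less than $e$, so $\log|\Delta(x)|\le k^2$. These three bounds give
$$\sum_{l\le k'}\log|x_{2l-1}^2-x_{2l}^2|\ge-\frac{(C_1+1)k\Lambda}M\ge-\frac{k'}{100}.$$
Each summand is at most $1$. Consequently at least $0.4k'\ge k/8$ summands are at least $-\log2$, and Lemma 2 applies to $x$.

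*Step 2: two variables have the same quadratic term.* Fix $i\ne j$, and take $b$ and $Z$ as in Lemma 2. Call $\alpha$ *far* if $|Z|\ge6b$, and *near* otherwise. If $b=0$ then $Z\ne0$, because $G(x)\neq0$. Define
$$\kappa=\tfrac12\mathbb E[a_i^2/Z^2;\text{ far}]=\tfrac12\mathbb E[a_j^2/Z^2;\text{ far}].$$
The two expressions agree because exchanging $a_i$ and $a_j$ preserves $b$ and $Z$.

Let $l\in\{i,j\}$, and replace $x_l$ by a variable $z$ with $|z|\le2|x_l|$. A far factor of $F$ equals $Z+\zeta$, where $|\zeta|\le3b\le|Z|/2$. Expand $\log|Z+\zeta|$ to third order in $\zeta/Z$, and average over the signs of $a_i$ and $a_j$. The odd terms and the mixed quadratic term cancel. The remainder is $O(b^4/|Z|^4)$. By Lemma 2, the far factors contribute
$$\text{const}-D\operatorname{Re}(\kappa z^2)+O(D/k)$$
to $\log|G|$.

Lemma 2 also gives $\mathbb P(\text{near})\le C/k$. The near factors and $H$ therefore form a nonzero polynomial $W(z)$ of degree at most $C\Lambda$.

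Let $J$ be an arc of angle $\pi/3$ on the circle $|z|=t|x_l|$, where $\frac12\le t\le2$. For any $z_0\in\mathbb C$, the maximum of $\log|z-z_0|$ on $|z|\le2|x_l|$ exceeds its mean on $J$ by at most $C$. Summing over the roots of $W$ gives
$$\max_{|z|\le2|x_l|}\log|W|\le\max_J\log|W|+C\Lambda .$$
Choose $J$ so that $-\operatorname{Re}(\kappa z^2)\ge\frac12|\kappa||z|^2$ on it. Let $\mu_l(t)$ be the maximum of $\log|G|$ over $|z|=t|x_l|$. For a number $A_l$ independent of $t$, we obtain
$$A_l+\tfrac12D|\kappa|t^2|x_l|^2-C\Lambda\le\mu_l(t)\le A_l+D|\kappa|t^2|x_l|^2+C\Lambda. \tag{A.2}$$

*Step 3: comparison.* The function $\mu_l$ is convex in $\log t$, and it has subgradient $\gamma_l$ at $t=1$. By (A.2),
$$\gamma_i\log2\le\mu_i(2)-\mu_i(1)\le5D|\kappa|+C\Lambda,$$
$$\gamma_j\log2\ge\mu_j(1)-\mu_j(\tfrac12)\ge\tfrac14D|\kappa|-C\Lambda .$$
Hence $\gamma_i\le20\gamma_j+C\Lambda$ for all $i\ne j$. Euler's identity gives $\sum_l\gamma_l=\deg G\le Ck\Lambda$, so the smallest $\gamma_j$ is at most $C\Lambda$. This proves (A.1). $\square$

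### A.2 Part II: the sharp constant

*Proof of (c).* The Laurent polynomial $g=f^k/(x_1\cdots x_k)^{B/2}$ is symmetric and homogeneous of degree zero. Its Newton polytope therefore contains the origin. Duistermaat and van der Kallen (1998) proved that every complex Laurent polynomial whose Newton polytope contains the origin has a positive power with nonzero constant term. Let $g^s$ have constant term $\tau\in\mathbb Z\setminus\{0\}$.

Put $\delta=(0,2,\dots,2k-2)$, and let $h_m$ be the coefficient of $x^\delta$ in $g^m\Delta$. For $r=km$ we have $F=(x_1\cdots x_k)^{R/K}g^m$. By the Claim, $h_m\ne0$ implies
$$n_{\mathbb R}\le R/K+K=n_{\mathbb C}.$$

Let $p>2k$ be a prime that does not divide $\tau$. Then $g^{sp}(x)\equiv g^s(x_1^p,\dots,x_k^p)\pmod p$. The only exponent vector of $\Delta$ that is congruent to $\delta$ modulo $p$ is $\delta$ itself. Hence $h_{sp}\equiv\tau\not\equiv0\pmod p$, and $n_{\mathbb R}=n_{\mathbb C}$ for infinitely many $r$.

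The series $\sum_mh_mt^m$ is a constant term of a rational function. By the theorem on diagonals (Lipshitz, 1988), $(h_m)$ satisfies a linear recurrence with polynomial coefficients. Beyond the zeros of the leading coefficient, a run of zeros as long as the order of the recurrence forces all later terms to vanish. Thus $\{m:h_m\ne0\}$ has bounded gaps. Since $n_{\mathbb R}$ is nondecreasing in $r$ and $n_{\mathbb C}$ has bounded increments, (c) follows. $\square$

*Proof of (b).* By (c), it suffices to treat $d\to\infty$, uniformly in $r$. Write $U=U_{F\Delta}$, and let $c_\beta$ be a coefficient of $F\Delta$ of largest modulus. By antisymmetry we may take $\beta$ increasing. The number of monomials is polynomial in $D$, so
$$\log|c_\beta|\ge U(0)-O_K(\log D). \tag{A.3}$$
Cauchy's estimate gives $\log|c_\beta|+t\beta_j\le U(te_j)$. By Lemma 4, for every $t>0$,
$$\limsup_{d\to\infty}\frac{\beta_j}D\le\frac{V(te_j)-V(0)}t .$$
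Letting $t\downarrow0$, Lemma 3 bounds the left side by $1/k$. Since $\sum_j\beta_j=D+k(k-1)$, we conclude that
$$\beta_j=(1+o(1))\frac Dk=(1+o(1))\frac RK\qquad\text{for all }j. \tag{A.4}$$
The Claim and (3.1) finish the proof. $\square$

## Appendix B. Additional proofs

**Proof of Lemma 1.** Put $N=\lceil m+20\log(42k)\rceil$. Let $G_I$ be the sum of those terms of $G$ whose exponent in $x_j$ is at least $N$ for every $j\in I$. Apply Cauchy's formula in the variables of $I$, on circles of radius $e^\eta$. On $\mathbb T_0$ it gives
$$|G_I|\le e^{U_G(0)}q^{|I|},\qquad q=\frac{e^{\eta(m-N)}}{1-e^{-\eta}}\le\frac1{2k}.$$
The terms of $G$ with all exponents below $N$ add up to $\sum_I(-1)^{|I|}G_I$. At a maximizer of $|G|$ on $\mathbb T_0$, this sum has modulus at least $e^{U_G(0)}(2-(1+q)^k)>0$. $\square$

**Proof of Lemma 2.** We may assume $k\ge48$. Keep $\lceil k/16\rceil$ of the given pairs, chosen to avoid $i$ and $j$, and let $J$ be their union. Call a coordinate of $\alpha$ *selected* if it enters $a_l$ for some $l\in J\cup\{i,j\}$. At most $K/2$ coordinates are selected.

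Under an auxiliary law $\mathbb P'$, let the coordinates of $\alpha$ be independent geometric variables on $\mathbb Z_{\ge0}$ with mean $d/K$. Their variance is $\sigma^2=d(d+K)/K^2$, and
$$\mathbb E'\cos(ta_l)=|\mathbb E'e^{\mathrm it\alpha_1}|^2=\frac1{1+4\sigma^2\sin^2(t/2)}. \tag{B.1}$$
Conditioned on $|\alpha|=d$, the vector $\alpha$ is uniform on $\mathcal A$. Stirling's formula gives
$$\mathbb P'(|\alpha|=d)=\frac K{d+K}\binom{d+K}d\frac{d^dK^K}{(d+K)^{d+K}}\ge\frac c{\sigma\sqrt K}.$$
By Fourier inversion, the sum of the unselected coordinates takes any given value with probability at most
$$\frac1{2\pi}\int_{-\pi}^\pi\big(1+4\sigma^2\sin^2(t/2)\big)^{-K/4}dt\le\frac C{\sigma\sqrt K}.$$
The true law of the selected coordinates therefore has density at most $C$ with respect to their law under $\mathbb P'$.

Esseen's inequality states that a random vector in $\mathbb R^2$ with characteristic function $\chi$ lies in any given disc of radius $\lambda$ with probability at most $C\lambda^2\int_{|\theta|\le1/\lambda}|\chi(\theta)|\,d\theta$. Apply it to $Z$, conditionally on everything except the signs of $a_l$ for $l\in J$. Take $\lambda=2^sb$ with $s\ge0$. The resulting bound involves only selected coordinates, so
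$$\mathbb P(|Z|\le2^sb,\ b>0)\le C\,\mathbb E'\Big[\lambda^2\int_{|\theta|\le1/\lambda}\prod_{l\in J}|\cos(a_l\,\theta\cdot x_l)|\,d\theta\,;\ b>0\Big]. \tag{B.2}$$
Here $x_l$ is regarded as a vector in $\mathbb R^2$, and $\lambda\ge1$.

For $|t|\le e^\eta$, (B.1) and the Cauchy–Schwarz inequality give
$$\mathbb E'|\cos(ta_l)|\le\exp\big(-c\min(1,\sigma^2t^2)\big).$$
For each kept pair, the hypotheses imply that the sine of the angle between $x_l$ and $x_{l'}$ has modulus at least $0.14$. Hence $(\theta\cdot x_l)^2+(\theta\cdot x_{l'})^2\ge c|\theta|^2$.

By independence, the product in (B.2) has mean at most $\exp(-ck\min(1,\sigma^2|\theta|^2))$, conditionally on $b$. Since $\mathbb E'b^2\le8\sigma^2$, the right side of (B.2) is at most $C(4^s/k+e^{-ck})$. Finally, on $\{b>0\}$,
$$\min(1,b^4/|Z|^4)\le16\sum_{s\ge0}16^{-s}\mathbf 1\{|Z|\le2^sb\}.$$
Summing over $s$ proves the lemma. $\square$

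**Proof of Lemma 3.** Let $g$ be a standard complex Gaussian vector in $\mathbb C^K$, and take $\xi=g/\|g\|$. Then $L=\|g\|^2w$ has independent Laplace coordinates, with characteristic function $(1+t^2)^{-1}$. Moreover,
$$\mathbb E\log\|g\|^2-\mathbb E\log|L_1|=\sum_{j<K}\frac1j .$$
The variable $\log|\langle L,x\rangle|$ is bounded in $L^2$, locally uniformly in $x\ne0$. Thus $u$ is continuous on $\mathbb C^k\setminus\{0\}$.

Let $J_0$ be the Bessel function. Frullani's formula reads
$$\log|z|=\int_0^\infty\big(J_0(t)-J_0(t|z|)\big)\frac{dt}t .$$
The integral of the modulus of the integrand is at most $C(1+|\log|z||)$. Fubini's theorem therefore gives
$$u(x)=\int_0^\infty\Big(\frac1{\sqrt{1+t^2}}-\Psi_x(t)\Big)\frac{dt}t-\sum_{j<K}\frac1j, \tag{B.3}$$
where
$$\Psi_x(t)=\mathbb EJ_0(t|\langle L,x\rangle|)=\int_0^{2\pi}\prod_j\frac1{1+t^2(\operatorname{Re}x_je^{-\mathrm i\phi})^2}\,\frac{d\phi}{2\pi}.$$

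Let $x\in\mathbb T_0$ and $t>0$. Put $y=\sqrt{1+t^2}$ and $s=(y-1)/(y+1)$. Since $1+t^2\cos^2\phi=(1-s)^{-2}|1+se^{2\mathrm i\phi}|^2$, we have
$$\Psi_x(t)=(1-s)^K\int|P|^{-2},\qquad P(\zeta)=\prod_j(1+sx_j^2\zeta).$$
The integral is the mean over the unit circle.

The polynomial $P$ has no zeros in the closed unit disc, and its leading coefficient $p$ has modulus $s^k$. Write $P^*(\zeta)=\zeta^k\overline{P(1/\bar\zeta)}$. In $L^2(|P|^{-2})$, the mean value property gives $(Q,P)=Q(0)$ for every polynomial $Q$, and $(P^*,1)=0$. Also $\|P\|=\|P^*\|=1$.

For $Q=P-pP^*$, it follows that $(1,Q)=1$ and $\|Q\|^2=1-|p|^2$. By the Cauchy–Schwarz inequality,
$$\int|P|^{-2}=\|1\|^2\ge\frac1{1-s^K},$$
with equality exactly when $Q$ is constant. Since $Q+pQ^*=(1-|p|^2)P$, equality means $P=1+p\zeta^k$. This says that the $x_j^2$ form a regular $k$-gon, a condition that does not depend on $t$. Substituting in (B.3) identifies the maximizers and gives (4.2).

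It remains to bound $V(te_j)$. For $k=1$ the bound follows from homogeneity, so let $k\ge2$. Near a maximizer the $x_j$ are not collinear, and $\langle L,x\rangle$ has a uniformly bounded planar density. Hence $L_j/\langle L,x\rangle$ is bounded in $L^{3/2}$, and $u$ is continuously differentiable there.

The function $u$ is invariant under signed permutations, and $u(zx)=u(x)+\log|z|$. At a maximizer, multiplication by $e^{\mathrm i\pi/k}$ acts as a signed $k$-cycle. The derivatives of $u$ with respect to $\log|x_j|$ are therefore equal. They add up to $1$, so each is $1/k$.

Let $x^t$ maximize $u$ on $\mathbb T_{te_j}$, and let $\hat x^t\in\mathbb T_0$ have the same phases. As $t\downarrow0$, these points accumulate only at maximizers on $\mathbb T_0$. Hence
$$V(te_j)-V(0)\le u(x^t)-u(\hat x^t)=t/k+o(t).\qquad\square$$

**Proof of Lemma 4.** The vector $\alpha/d$ converges in law to the uniform distribution on the simplex, which is the law of $(|\xi_l|^2)_{l\le K}$. Thus $a/d\to w$ in law.

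For the upper bound, replace $\log$ by $\max(\log,-T)$. The truncated expectations of $\log|\langle a/d,x\rangle|$ converge uniformly on $\mathbb T_\rho$ as $d\to\infty$. By Dini's theorem, their limits decrease uniformly to $u$ as $T\to\infty$. Since $\log|\Delta|$ is bounded above and $D\to\infty$, (3.2) shows that the upper limit is at most $V(\rho)$.

For the lower bound, let $O\subseteq\mathbb T_\rho$ be a nonempty open set on which $u>V(\rho)-\varepsilon$. For $v\in\mathbb R^k\setminus\{0\}$, let $\ell(v)$ be the mean of $\log|\langle v,x\rangle|$ over $O$. For unit vectors $v$, these functions of $x$ are bounded in $L^2(\mathbb T_\rho)$, as one sees by integrating first in the variable with the largest $|v_j|e^{\rho_j}$. Hence $\ell$ is continuous, and $\ell(v)=\log\|v\|+O(1)$.

We have $\|a\|\ge1$. For $t\ge1$,
$$\mathbb P(|a_1|\le t)\le(2t+1)(d+1)^{K-2}/B=O_K(t/d).$$
So $\ell(a/d)$ is uniformly integrable, and $\mathbb E\ell(a/d)\to\mathbb E\ell(w)>V(\rho)-\varepsilon$. The mean of $\log|\Delta|$ over $O$ is finite. Bounding the maximum below by the mean over $O$ completes the proof. $\square$

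## Appendix C. Counting real and complex subspaces

Put $\mathcal C(t)=\prod_{\alpha\in\mathcal A}\langle\alpha,t\rangle^r$ for $t\in\mathbb C^K$, and expand $\mathcal C=\sum_\lambda N_\lambda s_\lambda$. This polynomial represents the top Chern class of the globally generated bundle on the complex Grassmannian whose sections are our systems. By Schubert calculus and generic transversality, $N_\lambda$ is the number of solutions of a generic system in the $R$-dimensional Schubert variety dual to $s_\lambda$. In particular $N_\lambda\ge0$. Evaluating at $t=(1,\dots,1)$ gives $N_\lambda\le d^R$.

**Proof of Theorem 2.** Take $\beta$ as in the proof of Theorem 1(b), and put $n_j=\beta_j+2$. The asymptotics of $n_j$ are (A.4). The Claim, (A.3), and Lemmas 3 and 4 give
$$\log N_{\mathbb R}\ge\log|c_\beta|\ge D(\log d+\omega_K+o(1)).$$
A generic real system is also generic over $\mathbb C$, so $N_{\mathbb R}\le N_{\mathbb C}\le d^R$. $\square$

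**Proof of Theorem 3.** The count is $N_\lambda$ for $\lambda=(m,\dots,m)$, where $m=R/K$. By the Weyl integration formula,
$$N_\lambda=\frac{d^R}{K!}\int_{[-\pi,\pi]^K}\chi(\theta)\prod_{l<l'}|e^{\mathrm i\theta_l}-e^{\mathrm i\theta_{l'}}|^2\frac{d\theta}{(2\pi)^K},\qquad \chi(\theta)=d^{-R}\,\mathcal C(e^{\mathrm i\theta})\,e^{-\mathrm im\sum_l\theta_l}.$$
The integrand is invariant under a common shift of the angles. We may therefore set $\theta_K=0$ and integrate over the other angles.

The function $\chi$ is the characteristic function of a centered sum of $R$ independent vectors. Before centering, each of the $r$ vectors attached to $\alpha$ equals $e_l$ with probability $\alpha_l/d$. As $d\to\infty$,
$$\mathbb E[\alpha_1\alpha_2]/d^2\to\frac1{K(K+1)}.$$
The average covariance thus tends to $\Pi/(K+1)$, where $\Pi$ is the orthogonal projection onto the vectors with coordinate sum zero. The summands are bounded, so
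$$\chi(\tau/\sqrt R)\to\exp\Big(-\frac{|\Pi\tau|^2}{2(K+1)}\Big).$$

For a probability vector $p$ we have
$$\Big|\sum_lp_le^{\mathrm i\theta_l}\Big|^2=1-\sum_{l<l'}p_lp_{l'}|e^{\mathrm i\theta_l}-e^{\mathrm i\theta_{l'}}|^2 .$$
With $\theta_K=0$, this gives $|\chi(\theta)|\le e^{-c_KR|\theta|^2}$ for some $c_K>0$. By dominated convergence,
$$N_\lambda\sim\frac{d^RR^{-(K^2-1)/2}}{K!\,(2\pi)^{K-1}}\int_{\tau_K=0}e^{-|\Pi\tau|^2/(2(K+1))}\prod_{l<l'}(\tau_l-\tau_{l'})^2\,d\tau .$$
The restriction of $\Pi$ to $\{\tau_K=0\}$ has Jacobian $K^{-1/2}$. Mehta's Gaussian integral then evaluates the last integral as
$$\sqrt K\,(2\pi)^{(K-1)/2}(K+1)^{(K^2-1)/2}\prod_{j\le K}j!\,.$$
This gives the stated formula. $\square$
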